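# A SHORT CONVERGENCE PROOF FOR THE BAHI–ROSS MINIMAL NORM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Bahi and Ross uses a sequence of Euclidean projections to compute the nonnegative solution of least norm of a linear system $Ax=b$. We give a short proof that it is well defined and converges whenever $b\neq0$, a nonnegative solution exists, and the norm on $\mathbb R^n$ is strictly convex. The proof rests on one inequality, which bounds the progress of every iteration from below in terms of the modulus of convexity. Multipliers, subsequences and smoothness of the norm are not used. The same inequality bounds the number of iterations needed to reach a prescribed duality gap.

**Key words.** Linear systems, Minimal norm solutions, Global convergence, Modulus of convexity.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix and $b\in\mathbb R^m$ a nonzero vector such that

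$$Ax=b \tag{1.1}$$

has a nonnegative solution. Given a strictly convex norm $\|\cdot\|$ on $\mathbb R^n$, for example an $\ell^p$-norm with $1<p<\infty$, consider the problem

$$\min\{\|x\| \mid Ax=b,\ x\ge 0\}. \tag{P}$$

These assumptions are in force throughout. Bahi and Ross [1] proposed an iterative method for (P) in which each cycle solves a Euclidean least distance problem, for which a finite algorithm is available [6]. Their main result [1, Theorem 4.3] says that the method either stops at the solution of (P) or converges to it. Our purpose is to give a simpler proof of this theorem, with the algorithm unchanged.

The only earlier proof known to us is the one in [1]. It relies on six lemmas and on the optimality conditions of Nikolopoulos and Sreedharan [8], and it obtains the step length by an argument modelled on Bahi and Sreedharan [2]. After extracting convergent subsequences of five sequences, it derives separate contradictions for step lengths tending to zero, for step lengths with a positive limit, and for iterations without a line search. It also uses smoothness of the norm, which we do not assume.

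We replace this analysis by the inequality

$$\beta_{k+1}-\beta_k\ \ge\ \frac d6\,\varepsilon_k\,\delta(\varepsilon_k).$$

Here $d$ is the value of (P), $\beta_k\le d$ is the lower bound kept by the algorithm, $\varepsilon_k$ measures the $k$-th residual, and $\delta$ is the modulus of convexity of the norm. Two observations lead to it. The estimate showing that the step length exists also bounds it from below, and the two update rules of the algorithm are instances of a single rule. Summing the inequality shows that the residuals tend to zero.

Several ingredients are borrowed. From [1] we keep the weak duality bound, the intermediate value argument for the step length, and the midpoint estimate that makes $\beta_k$ increase. The modulus $\delta$ is due to Clarkson [4], and its use at the end of Section 4 is the classical argument for minimizing sequences. Lemma 2.1 is a form of the known duality between uniform convexity and uniform smoothness, which goes back to Šmulian (see also Lindenstrauss [7]). Bounding the step from below and summing the gains is the usual pattern in the theory of line searches [9, Chapter 14]. Working with half-spaces that contain the feasible set is familiar from outer approximation methods of Haugazeau type [5]. Everything we need from these sources for the convergence theorem is proved below.

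## 2. Notation and duality

The set $K=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ is nonempty, closed and convex, and $0\notin K$. No other property of $K$ will be used. Let $\bar x$ be a point of least norm in $K$, and put $d=\|\bar x\|>0$. By strict convexity, the midpoint of two distinct such points would have smaller norm, so $\bar x$ is unique.

If $\hat a$ is the point of $K$ nearest to $a$ in the Euclidean norm $\|\cdot\|_2$, then

$$\langle \hat a-a,\,x\rangle\ge\langle \hat a-a,\,\hat a\rangle\qquad(x\in K), \tag{2.1}$$

because $\|\hat a-a+t(x-\hat a)\|_2^2$ is minimized over $0\le t\le1$ at $t=0$.

The dual norm is $\|g\|'=\max\{\langle g,z\rangle\mid \|z\|=1\}$. For $g\ne0$, the *dual vector* $g'$ is the point where this maximum is attained, again unique by strict convexity. Thus $\|g'\|=1$ and $\langle g,g'\rangle=\|g\|'$. We call a pair $(g,\beta)$ *admissible* if

$$\|g\|'=1,\qquad \beta>0,\qquad \langle g,x\rangle\ge\beta\quad(x\in K). \tag{2.2}$$

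Taking $x=\bar x$ shows that $\beta\le d$ for every admissible pair.

The *modulus of convexity* is

$$\delta(\varepsilon)=\min\left\{1-\tfrac12\|z+w\| \;\middle|\; \|z\|\le1,\ \|w\|\le1,\ \|z-w\|\ge\varepsilon\right\}\qquad(0\le\varepsilon\le2), \tag{2.3}$$

and we set $\delta(\varepsilon)=1$ for $\varepsilon>2$. The minimum exists by compactness, and $\delta$ is nondecreasing with values in $[0,1]$. Moreover $\delta(\varepsilon)>0$ for $\varepsilon>0$. Indeed, if distinct points $z,w$ of the unit ball satisfied $\|z+w\|=2$, the segment joining them would lie on the unit sphere, contrary to strict convexity.

**Lemma 2.1.** *If $\varepsilon>0$, $\|g\|'=1$ and $0<\|v\|'\le\delta(\varepsilon)$, then*

$$\|g+v\|'<1+\langle v,g'\rangle+\varepsilon\|v\|'.$$

**Proof.** Choose $z$ with $\|z\|=1$ and $\langle g+v,z\rangle=\|g+v\|'$. The assertion becomes

$$\langle g,z-g'\rangle+\langle v,z-g'\rangle<\varepsilon\|v\|'.$$

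If $\|z-g'\|<\varepsilon$, the first term is at most $0$ and the second is less than $\varepsilon\|v\|'$. Otherwise the first term equals $\langle g,z+g'\rangle-2\le\|z+g'\|-2\le-2\delta(\varepsilon)$ and the second is at most $2\|v\|'\le2\delta(\varepsilon)$, so their sum is at most $0$. $\square$

## 3. Algorithm

We recall the method, keeping the symbols and step numbers of [1].

**Algorithm 3.1** (Bahi and Ross).

*Step 0.* Let $x_0$ be the Euclidean projection of $0$ onto $K$. Put $g_0=x_0/\|x_0\|'$, $\beta_0=\langle g_0,x_0\rangle$ and $k=0$.

*Step 1.* Put $a_k=\beta_kg_k'$. Let $x_{k+1}$ be the Euclidean projection of $a_k$ onto $K$, and put $u_k=x_{k+1}-a_k$.

*Step 2.* If $u_k=0$, output $x_{k+1}$ and stop.

*Step 3.* Put $\gamma_k=\langle u_k,x_{k+1}\rangle$.

*Step 4.* Test whether $\gamma_k\ge\beta_k\|u_k\|'+\frac14\|u_k\|_2^2$. If so, put $(g_{k+1},\beta_{k+1})=(u_k,\gamma_k)/\|u_k\|'$ and skip to step 8.

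*Step 5.* Put $\mu_k=(\gamma_k-\frac12\|u_k\|_2^2)/\beta_k$.

*Step 6.* Take a positive root $\alpha_k$ of the equation $\|g_k+\alpha u_k\|'=1+\alpha\mu_k$.

*Step 7.* Put

$$(g_{k+1},\beta_{k+1})=\frac{(g_k+\frac12\alpha_ku_k,\ \beta_k+\frac12\alpha_k\gamma_k)}{\|g_k+\frac12\alpha_ku_k\|'}.$$

*Step 8.* Replace $k$ by $k+1$ and repeat from step 1.

The following lemma gives both the feasibility of an iteration and the progress it makes.

**Lemma 3.2.** *Suppose that $(g_k,\beta_k)$ is admissible and $u_k\neq0$, and put*

$$\varepsilon_k=\frac{\|u_k\|_2^2}{2d\,\|u_k\|'}.$$

*Then iteration $k$ can be completed, $(g_{k+1},\beta_{k+1})$ is admissible, and*

$$\beta_{k+1}-\beta_k\ge\frac d6\,\varepsilon_k\,\delta(\varepsilon_k). \tag{3.1}$$

**Proof.** We drop the subscript $k$ and write $\delta=\delta(\varepsilon)\in(0,1]$. Steps 4 and 7 both normalize a pair

$$(h,\sigma)=(u,\gamma)+s\,(g,\beta)$$

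by dividing it by $\|h\|'$. In step 4 we have $s=0$, and in step 7 we have $s=2/\alpha$. We claim that $\alpha$ exists when it is needed, and that in both steps

$$0\le s\le\frac{2\|u\|'}{\delta},\qquad \sigma\ge\beta\|h\|'+\tfrac14\|u\|_2^2. \tag{3.2}$$

For $s=0$ this is exactly the test in step 4. Suppose then that the test fails, and let $F(t)=\|g+tu\|'-1-t\mu$. Since $x_{k+1}=\beta g'+u$, we have $\gamma=\beta\langle u,g'\rangle+\|u\|_2^2$. Together with $\beta\le d$, this gives

$$\mu=\langle u,g'\rangle+\frac{\|u\|_2^2}{2\beta}\ \ge\ \langle u,g'\rangle+\varepsilon\|u\|'.$$

Lemma 2.1 with $v=tu$ therefore shows that $F(t)<0$ for $0<t\le\delta/\|u\|'$. On the other hand, failure of the test implies $\mu<\|u\|'$, so $F(t)\ge t(\|u\|'-\mu)-2>0$ for large $t$. Hence the continuous function $F$ has a positive root, and every positive root $\alpha$ exceeds $\delta/\|u\|'$. This proves the bound on $s=2/\alpha$. Since $\alpha h=(g+\alpha u)+g$, the triangle inequality gives

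$$\beta\|h\|'\le\frac\beta\alpha\big((1+\alpha\mu)+1\big)=s\beta+\beta\mu=\sigma-\tfrac12\|u\|_2^2,$$

and the claim is proved.

For $x\in K$ we have $\langle u,x\rangle\ge\gamma$ by (2.1) and $\langle g,x\rangle\ge\beta$ by (2.2). Thus (3.2) yields $\langle h,x\rangle\ge\sigma>0$. In particular $h\neq0$, and $(g_{k+1},\beta_{k+1})=(h,\sigma)/\|h\|'$ is defined and admissible. Finally, $\|h\|'\le\|u\|'+s\le3\|u\|'/\delta$, so

$$\beta_{k+1}-\beta=\frac{\sigma-\beta\|h\|'}{\|h\|'}\ge\frac{\delta\,\|u\|_2^2}{12\,\|u\|'}=\frac d6\,\varepsilon\,\delta.\qquad\square$$

## 4. Convergence

It remains to sum (3.1). To pass between the norms we use the constant

$$\kappa=\max\{\|u\|\,\|u\|' \mid \|u\|_2=1\},$$

for which $\|u_k\|\le2\kappa d\,\varepsilon_k$ whenever $u_k\ne0$.

**Theorem 4.1.** *Let $\|\cdot\|$ be strictly convex, let $b\ne0$, and suppose that (1.1) has a nonnegative solution. Then Algorithm 3.1 is well defined. If it stops at iteration $k$, then $x_{k+1}$ is the solution $\bar x$ of (P). If it never stops, then $x_k\to\bar x$ and $\beta_k\to d$.*

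**Proof.** We have $x_0\ne0$, and (2.1) with $a=0$ shows that $(g_0,\beta_0)$ is admissible. By Lemma 3.2 and induction, the algorithm is well defined and all its pairs are admissible. In particular $\|a_k\|=\beta_k\le d$. If $u_k=0$, then $x_{k+1}=a_k$ is a point of $K$ of norm at most $d$, so it equals $\bar x$.

Suppose that the algorithm never stops. Summing (3.1) and using $0<\beta_k\le d$, we get

$$\sum_k\varepsilon_k\,\delta(\varepsilon_k)\le6. \tag{4.1}$$

As $\delta$ is positive and nondecreasing on $(0,\infty)$, it follows that $\varepsilon_k\to0$, and hence $u_k\to0$. The midpoint of $x_{k+1}$ and $\bar x$ lies in $K$, so

$$\|a_k+\bar x\|\ge\|x_{k+1}+\bar x\|-\|u_k\|\ge2d-\|u_k\|.$$

Taking $z=a_k/d$ and $w=\bar x/d$ in (2.3), we obtain

$$\delta\!\left(\frac{\|a_k-\bar x\|}{d}\right)\le\frac{\|u_k\|}{2d}\longrightarrow0.$$

Therefore $a_k\to\bar x$, which gives $x_{k+1}=a_k+u_k\to\bar x$ and $\beta_k=\|a_k\|\to d$. $\square$

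## 5. Implementation

For computation, Bahi and Ross replace step 2 by the duality gap test

$$(\|x_k\|-\beta_k)/\|x_k\|\le\eta. \tag{5.1}$$

The proof above also tells us how soon this test is met in exact arithmetic.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, let $0<\eta\le1$ and $\varepsilon=\eta/(2\kappa)$, and let $N$ be an integer with $N>6/(\varepsilon\,\delta(\varepsilon))$. Then the algorithm stops at $\bar x$ within $N$ iterations, or (5.1) holds for some $k\le N$.*

**Proof.** Suppose that $u_0,\dots,u_{N-1}$ are nonzero. The bound (4.1) holds for the sum over these $N$ iterations, so $\varepsilon_k<\varepsilon$ for some $k<N$. For this $k$,

$$\|x_{k+1}\|-\beta_{k+1}\le\|x_{k+1}\|-\|a_k\|\le\|u_k\|\le2\kappa d\,\varepsilon_k<\eta d\le\eta\|x_{k+1}\|.\qquad\square$$

For the $\ell^p$-norm, Hölder's inequality gives $1\le\kappa\le n^{|1/2-1/p|}$. For $0\le\varepsilon\le2$ it is known that $\delta(\varepsilon)\ge(\varepsilon/2)^p/p$ when $2\le p<\infty$ [4], and that $\delta(\varepsilon)\ge(p-1)\varepsilon^2/8$ when $1<p\le2$ [3]. Hence $C_p\,(\kappa/\eta)^{1+\max(p,2)}$ iterations suffice, where $C_p$ depends only on $p$. We do not claim that this bound is sharp.

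## 6. Conclusion

For a strictly convex norm and a feasible problem (P) with $b\ne0$, the feasibility and global convergence of the Bahi–Ross algorithm both follow from the one-step estimate in Lemma 3.2. That estimate also gives an iteration bound which depends only on the norm and the tolerance. The linear system enters only through the set $K$, so the same proof applies to any nonempty closed convex subset of $\mathbb R^n$ that does not contain the origin.

## References

[1] Bahi, S. and Ross, A., An algorithm for finding nonnegative minimal norm solutions of linear systems, Int. J. Numer. Anal. Model., 10 (2013), 745–755.

[2] Bahi, S. and Sreedharan, V.P., A least distance algorithm for a smooth strictly convex norm, Int. J. Computer Math., 75 (2000), 445–463.

[3] Ball, K., Carlen, E.A. and Lieb, E.H., Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math., 115 (1994), 463–482.

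[4] Clarkson, J.A., Uniformly convex spaces, Trans. Amer. Math. Soc., 40 (1936), 396–414.

[5] Combettes, P.L., Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim., 38 (2000), 538–565.

[6] Lawson, C.L. and Hanson, R.J., Solving Least Squares Problems, Prentice Hall, Englewood Cliffs, NJ, 1974.

[7] Lindenstrauss, J., On the modulus of smoothness and divergent series in Banach spaces, Michigan Math. J., 10 (1963), 241–252.

[8] Nikolopoulos, P.V. and Sreedharan, V.P., An algorithm for computing nonnegative minimal norm solutions, Numer. Funct. Anal. Optim., 15 (1994), 87–103.

[9] Ortega, J.M. and Rheinboldt, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
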